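# A Gibbs Smoothing Algorithm for Zeroth-order Stochastic Optimization over Distributed Processing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $n$ nodes of a connected network that minimize the average of private, nonsmooth convex functions of $k$ variables. In each of $T$ rounds, a node sees two values of one stochastic realization of its function and talks to its neighbors. Existing methods either lose the speedup from having $n$ nodes, or pay for network delay with a term that decays only as $T^{-1/2}$ or grows polynomially in $k$. We propose Distributed Gibbs Smoothing (DGS), in which nearby nodes jointly smooth their functions by running a Gibbs sampler on a binary tree. Its convergence rate is $O(\sqrt{k/(nT)})+\tilde O((D+\sqrt D\,k^{1/4})/T)$ for general convex functions and the square of this for strongly convex functions, where $D$ is the average distance to a central node. When $T\ge n$, the convex rate becomes $O(\sqrt{k/(nT)})+\tilde O(D/T)$. We also prove lower bounds for all randomized algorithms, which show that each of the three terms is needed. In particular, DGS is minimax optimal up to logarithms on every connected graph with $nD\le k^{3/2}$ and at every horizon $T\ge 2n$. On rings and grids, it improves the best earlier bounds by a factor as large as $k^{1/4}$, up to logarithms.**

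## I. Introduction

In many learning and estimation tasks, the data are spread over a network, and each machine can evaluate its loss but cannot differentiate it. Node $i$ then holds a function $f_i(x)=\mathbb E[F_i(x;\xi_i)]$ on $\mathbb R^k$, and the network must minimize $f=\frac1n\sum_i f_i$ from function values alone.

The DS-ADMM algorithm of [1] solves this problem with two function values per node and round. For nonsmooth losses, its main result (Theorem 3 and Corollary 3 there) gives the rate $O(\sqrt{k\log(2k)/T})$ for convex functions and $O(k\log(2k)\log T/T)$ for strongly convex functions. We have divided these rates by $n$, since [1] works with the sum of the $f_i$.

These rates do not improve as nodes are added. A single machine with all $nT$ samples would attain $\sqrt{k/(nT)}$ [2], [3]. If instead local computation were free and only communication took time, a network of diameter $\Delta$ would attain $\Delta/T$ [4]. We ask whether one algorithm can attain the sum of these two rates. None of the earlier approaches in Table I does so.

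| Method | Convergence rate, convex case |
|---|---|
| DS-ADMM [1] | $\sqrt{k\log(2k)/T}$ |
| Minibatching [3], [5] | $\sqrt{k/(nT)}+\sqrt{\Delta/T}$ |
| Sliding [4], [6], [7] | $\sqrt{k/T}+\Delta/T$ |
| Accelerated smoothing [4], [8]–[10] | $\sqrt{k/(nT)}+k^{1/4}\Delta/T$ |
| Ball acceleration [11] | $\sqrt{k/(nT)}+\sqrt k\,(\Delta/T)^{3/2}$ |
| **DGS** | $\sqrt{k/(nT)}+(D+\sqrt D\,k^{1/4})/T$ |
| **DGS, if $T\ge n$ or $D\ge\sqrt k$** | $\sqrt{k/(nT)}+D/T$ |

TABLE I: Rates for the average objective, with $D\le\Delta$. The first row omits a graph-dependent $O(1/T)$ term, and the others omit logarithms. Rows 2–5 are our translations of the cited methods to the present model, granting them two-point gradient estimates and averaging over a spanning tree.

We propose Distributed Gibbs Smoothing (DGS), which has the following properties.

- On every connected graph, its leading terms are $\sqrt{k/(nT)}$ for convex functions and $k/(nT)$ for strongly convex functions, with no logarithms. They improve on [1] by factors $\sqrt{n\log(2k)}$ and $n\log(2k)\log T$.
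- For $T\ge n$, its network term is $\tilde O(D/T)$, with no power of $k$. This is our main contribution. To our knowledge, no earlier zeroth-order method for nonsmooth losses combines such a term with linear speedup.
- Its rate is optimal up to logarithms on each individual graph, over a wide range of parameters. The lower bounds allow arbitrary randomization, queries and message sizes.

Section II states the problem, and Section III describes DGS. Section IV analyzes its gradient estimator, and Section V gives the rates and lower bounds. Section VI evaluates the bounds on two networks, and Section VII concludes.

### A. Related Works

We discuss only work on convex problems with explicit rates.

Duchi et al. [2] proved the centralized lower bound for two-point feedback, and Shamir [3] matched it for nonsmooth functions. Scaman et al. [4] and Lan et al. [6] obtained optimal communication for nonsmooth problems by solving local subproblems between exchanges. Beznosikov et al. [7] extended this sliding approach to function values. There, every node must average out its own noise, so there is no speedup in $n$.

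Randomized smoothing [8] does give a speedup, but it costs a factor $k^{1/4}$ in communication [4], [9], [10]. This loss is pointed out in [9]. Ball acceleration [11] is a first-order technique. The work [12] lists a two-point version as open, but we include its rate as a competitor. Kluger et al. [13] recently obtained near-optimal rates for smooth first-order problems. Chen and Rogozin [14] gave a parameter-free zeroth-order method with rate $\tilde O(\sqrt{k/T})$ times the inverse spectral gap, and asked for lower bounds in this setting.

Several of our tools come from earlier work.

- Our smoothing is a hierarchical version of local entropy [15].
- Rejection sampling from stochastic function differences is due to Gopi et al. [16]. We use a Poisson acceptance rule as in [17], and a contraction property from [18].
- Gibbs samplers over networks were studied in [19]. Our update order resembles multigrid Monte Carlo [20].
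- The outer loop combines stochastic acceleration [21], delayed queries [13], the multi-timescale proximal terms of [22], and restarts [23].
- The lower bounds adapt ideas from [2], [4] and [24]–[28], as indicated in their proofs.

The new ingredient is a joint smoothing of $m$ private functions. At about the same approximation error, it is about $m$ times smoother than Gaussian smoothing, and any connected network can sample its gradient in $\tilde O(m)$ rounds.

### B. Notation

The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $w,w',w''$ denote fresh independent $\mathcal N(0,I_k)$ vectors. The letters $C,c$ denote positive absolute constants that may change from line to line. We put $\ell=\log(2nkT)$, and $\tilde O,\tilde\Theta$ hide powers of $\ell$.

## II. Problem Setup and Applications

The problem is
$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F_i(x;\xi_i)],\tag{1}$$
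and $x^*$ denotes a minimizer. The functions $f_i$ need not be similar to one another.

The network is a known, connected, undirected graph $G$ with $n\ge2$ nodes, hop distance $d$ and diameter $\Delta$. Let $o$ be a node minimizing $\sum_i d(o,i)$, and define
$$D=\Big\lceil\frac1n\sum_i d(o,i)\Big\rceil\le\Delta .$$

In each round, node $i$ chooses two points and receives the values of $F_i(\cdot;\xi_i)$ at both, for one fresh independent sample $\xi_i$. It then exchanges messages with its neighbors. This is the feedback used in Theorem 3 of [1]. After $T$ rounds, every node outputs a point of $\mathcal X$.

One application is the multiclass support vector machine of [1], whose hinge loss is convex and Lipschitz for bounded features. Another is robust estimation in a sensor network, with loss $\|H_i^Tx-\xi_i\|$. Sensors placed along a road or over a field form graphs with large $D$, so both noise and delay matter.

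## III. Algorithm Design: DGS

DGS divides the network into blocks and replaces the sum of the functions in each block by a smooth approximation. Node $o$ then minimizes the total by an accelerated method.

**Parameters.** Let $Q=4\lceil C_0\ell\rceil$ for a large absolute constant $C_0$. For $m=2^J$ with $J\ge1$, put
$$\Lambda=24(J+1)m,\qquad \tau=Q(Q+1)\Lambda .$$
Choose the largest such $m$ for which
$$\tau\le\min\{D,\ k/m\}.\tag{2}$$
If there is none, set $m=\tau=1$ and $J=0$. In both cases (2) holds, and $m\le\min\{D,\sqrt k\}$. Since $2m$ violates (2), we also have
$$1/m\le C\big(\ell^3/D+\ell^{3/2}/\sqrt k\big).\tag{3}$$

**Blocks.** Take a breadth-first tree rooted at $o$. List the nodes along a closed walk from $o$ that crosses each tree edge twice. Append copies of $o$ until the length is a multiple of $m$. We call the entries *slots*. There are at most $3n$ slots, and consecutive slots lie at equal or adjacent nodes.

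The first slot of node $i$ is *active* and carries $f_i$. All other slots carry the zero function. Let $f_{[a]}$ be the function in slot $a$. For a radius $\rho>0$, define
$$\varphi_a(x)=\mathbb E f_{[a]}(x+\rho w),\qquad \eta=\sqrt Q\,\beta\rho,$$
where $\beta$ is the Lipschitz constant of the losses. Cut the list into *blocks* of $m$ consecutive slots, and write $f_B=\sum_{a\in B}f_{[a]}$.

**Smoothing a block.** If $m=1$, let $\Phi_B=\varphi_a$. Otherwise, build a complete binary tree whose leaves are the slots of $B$ in order. The leaves have level $0$ and the top vertex has level $J$. Give each vertex $v$ an independent $Z_v\sim\mathcal N(0,I_k)$. Let $S_v$ be $\rho$ times the sum of these vectors over $v$ and its ancestors. Define
$$\Phi_B(y)=-\eta\log\mathbb E\exp\Big(-\frac1\eta\sum_{a\in B}\varphi_a(y+S_a)\Big).\tag{4}$$
Differentiating gives
$$\nabla\Phi_B(y)=\mathbb E_{X\sim\pi_y}\sum_{a\in B}\nabla\varphi_a(X_a),\tag{5}$$
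where
$$\pi_y(X)\propto\exp\Big(-\frac1\eta\sum_{a\in B}\varphi_a(X_a)-\frac1{2\rho^2}\sum_v\|X_v-X_{p(v)}\|^2\Big).$$
Here $p(v)$ is the parent of $v$, and the top vertex has a parent whose value is fixed at $y$.

Algorithm 1 samples approximately from $\pi_y$ and then estimates (5). A *tick* consists of $Q+1$ rounds.

---
**Algorithm 1** One cycle of block $B$ at the point $y$

1. Set every $X_v=y$. If $m=1$, go to Step 3.
2. For ticks $t=1,\dots,Q\Lambda$, let $2^j$ be the largest power of two dividing $t$.
   - If $1\le j\le J$, replace each level-$j$ value by the average of its parent and two children, plus $\rho w/\sqrt3$.
   - If $j=0$, apply the leaf update below to every leaf.
3. Each active slot $a$, held by node $i$, averages $\tau$ independent copies of
$$\frac{F_i(X_a+\rho w;\xi_i)-F_i(X_a-\rho w;\xi_i)}{2\rho}\,w.\tag{6}$$
4. **Output:** the sum $g_B$ of these averages, which is formed on the way to node $o$.
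---

**Leaf update.** Let $p$ be the value of the parent. An inactive leaf takes the value $p+\rho w$. An active leaf proposes $x=p+\rho w$ and draws $M\sim\mathrm{Poisson}(2)$. Keeping $x$ fixed, it obtains $M$ independent copies of
$$Y=\frac{F_i(p+\sqrt2\rho w';\xi_i)-F_i(x+\rho w'';\xi_i)}{\eta}.\tag{7}$$
It accepts $x$ with probability $\prod_{j=1}^M(1+\bar Y_j)/2$, where $\bar Y$ is $Y$ clipped to $[-1,1]$. After a rejection it makes a new proposal. If more than $Q$ queries would be needed in total, it stops and takes the value $p$.

**Timing.** Store each vertex at the first slot below it. A level-$j$ vertex is then at most $2^j$ hops from its parent. Their updates are at least $2^j$ ticks apart. Forwarding each new value by one hop at the end of every tick therefore delivers it before it is needed. Thus every update uses current values, and a cycle takes at most $2\tau$ rounds.

**Classes.** Distant blocks report less often. Let $d_B$ be the largest distance from $o$ to a slot of $B$. The *class* of $B$ is the least $q\ge0$ with $d_B\le2^qD$. Let $n_q$ be the number of slots in class $q$. Empty classes are ignored.

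A *request* to class $q$ at a point $y$ takes $4\cdot2^qD$ rounds. Node $o$ broadcasts $y$, and each block of the class averages $\lfloor2^qD/\tau\rfloor$ independent cycles with radius $\rho_q$. The results are summed along the tree back to $o$.

**Outer loop.** The inputs are a starting point $x_0\in\mathcal X$, a distance estimate $r$ and a budget of $T'$ rounds. Let $N$ be the largest power of two with $8DN\le T'$, and put $A=N(N+1)/2$.

Call class $q$ *near* if $2^q\le N$. For a near class, set $b_q=2^q$ and
$$\rho_q=\frac{2^qr}{N}\Big(\frac{Q}{m^2k(J+2)}\Big)^{1/4},\qquad L_q=\frac{n_q\sqrt Q\,\beta}{m\rho_q},\qquad \gamma_q=36L_qb_q^2+\frac\beta r\sqrt{\frac{N^3n_qk}{D}}.\tag{8}$$
Merge the other classes into a single class $\infty$ with $n_\infty$ slots. It receives no requests, and we set $b_\infty=N$, $G_{\infty,1}=0$ and $\gamma_\infty=An_\infty\beta/r$.

Node $o$ computes iterates $z_1,\dots,z_N$. Stage $s$ of class $q$ consists of the steps $(s-1)b_q<t\le sb_q$. With sums over these steps, define
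$$\alpha_{q,s}=\sum_t t,\qquad u_{q,s}=\frac1{\alpha_{q,s}}\sum_t t\,z_t .$$
Put $\alpha_{q,0}=0$ and $u_{q,0}=u_{q,-1}=x_0$. The query point of the stage is
$$y_{q,s}=\frac{\sum_{j=1}^{s-2}\alpha_{q,j}u_{q,j}+(\alpha_{q,s-1}+\alpha_{q,s})u_{q,s-2}}{\sum_{j=1}^s\alpha_{q,j}}.\tag{9}$$

---
**Algorithm 2** $\mathrm{DGS}(x_0,r,T')$

1. If $T'<8D$, return $x_0$. Otherwise run Steps 2 and 3 concurrently.
2. For each near class $q$ and each $s=1,\dots,N/b_q$, start a request at $y_{q,s}$ after round $4D(N+(s-2)b_q)$. Call its result $G_{q,s}$.
3. For $t=1,\dots,N$, after round $4D(N+t)$, put $s_q=\lceil t/b_q\rceil$ and compute
$$z_t=\arg\min_{z\in\mathcal X}\sum_q\Big[\langle G_{q,s_q},z\rangle+\frac{\gamma_q}{2\alpha_{q,s_q}}\|z-u_{q,s_q-1}\|^2\Big].\tag{10}$$
4. **Output:** $\bar x=A^{-1}\sum_{t=1}^N t\,z_t$.
---

The point $y_{q,s}$ depends only on stages up to $s-2$, so it is known when its request starts. The result returns before stage $s$ begins. Step (10) is one projection onto $\mathcal X$.

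Each node has one active slot, so it makes at most one two-point query per round. There are $O(\log n)$ levels and classes, so an edge carries $O(\log n)$ vectors per round.

## IV. Convergence Rates of DGS: A Preliminary Result

We first state the assumptions and the guarantee for one block, on which the rates are built.

**Assumption 1.** *The set $\mathcal X$ is convex and compact, with diameter at most $R$.*

**Assumption 2.** *Every $F_i(\cdot;\xi_i)$ is convex and $\beta$-Lipschitz on $\mathbb R^k$.*

**Assumption 3.** *The average $f$ is $\sigma$-strongly convex on $\mathcal X$.*

**Remark 1.** *Like the Gaussian estimator in [1], DGS queries points outside $\mathcal X$. We therefore state Assumption 2 on all of $\mathbb R^k$, whereas [1] states it on $\mathcal X$. Assumption 3 is weaker than its counterpart in [1], which concerns every realization.*

**Theorem 1.** *Under Assumption 2, the following hold for every block $B$, radius $\rho>0$ and point $y$.*

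*(a) The function $\Phi_B$ is convex, and its gradient is $(\sqrt Q\,\beta/\rho)$-Lipschitz.*

*(b) $|\Phi_B(y)-f_B(y)|\le m\beta\rho\sqrt{k(J+2)}$.*

*(c) The output of Algorithm 1 satisfies*
$$\|\mathbb Eg_B-\nabla\Phi_B(y)\|\le\frac{m\beta}{T^2},\qquad \mathbb E\|g_B-\mathbb Eg_B\|^2\le\frac{5mk\beta^2}{\tau}.$$

*Proof.* See Appendix A. □

Ordinary Gaussian smoothing of $f_B$ has error $m\beta\rho\sqrt k$ and smoothness constant $m\beta/\rho$. Theorem 1 removes the factor $m$ from the smoothness constant at only a logarithmic cost. The variance remains of the same order as for plain minibatching over the same number of rounds.

## V. Convergence Rates of DGS: Upper and Lower Bounds

### A. Rates for Convex and Strongly Convex Functions

Keeping $\ell=\log(2nkT)$ fixed, define
$$\varepsilon(t)=\sqrt{\frac{k}{nt}}+\ell^2\,\frac{D+\sqrt D\,k^{1/4}}{t}.$$

**Theorem 2.** *Let $G$ be any connected graph and let $T\ge2\Delta$. Under Assumptions 1 and 2, running $\mathrm{DGS}(x_0,R,\lfloor T/2\rfloor)$ and broadcasting its output gives all nodes, within $T$ rounds, the same point $\bar x$ with*
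$$\mathbb E[f(\bar x)-f(x^*)]\le C\beta R\,\varepsilon(T).$$
*If Assumption 3 also holds, DGS with the restarts specified in Appendix B achieves, within $T$ rounds,*
$$\mathbb E[f(\bar x)-f(x^*)]\le\frac{C\beta^2}{\sigma}\,\varepsilon(T)^2 .$$

*Proof.* See Appendix B. □

The condition $T\ge2\Delta$ is used only for the final broadcast. Since all outputs agree, the disagreement term in the metric of [1] is zero.

**Corollary 1.** *If in addition $T\ge n$ or $D\ge\sqrt k$, the two rates are*
$$O\Big(\beta R\Big[\sqrt{\frac k{nT}}+\frac{\ell^4D}{T}\Big]\Big)\qquad\text{and}\qquad O\Big(\frac{\beta^2}{\sigma}\Big[\frac k{nT}+\frac{\ell^8D^2}{T^2}\Big]\Big).$$

*Proof.* See Appendix C. □

Up to logarithms, Theorem 2 is never worse than the first four rows of Table I. For $n\le k$, it is never worse than the fifth row either. Indeed, the geometric mean of the two terms in that row is then at least $k^{1/4}D^{3/4}/T$, which dominates both of our network terms.

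### B. Lower Bounds

Let $\mathcal E$ be the minimax value of $\max_i\mathbb E[f(\bar x_i)-f(x^*)]$ on the graph $G$, where $\bar x_i$ is the output of node $i$. The supremum is over problems satisfying Assumption 2 with $\beta=1$ and with $\mathcal X$ the unit ball. The infimum is over all $T$-round algorithms, which may use shared randomness and unlimited messages.

**Theorem 3.** *(a) On every graph,*
$$\mathcal E\ge c\sqrt{\frac{k}{k+\ell}}\,\min\Big\{1,\sqrt{\frac k{nT}}\Big\}.$$

*(b) On every connected graph, if $\Delta\le T\le cD\sqrt k/\ell^{3/2}$, then*
$$\mathcal E\ge\frac{cD}{T\log(2n)}.$$

*(c) Let $G$ consist of a center and any number of paths attached to it by one end, each with $2s$ nodes. If $s\le T\le c\sqrt{k/\ell}$, then $\mathcal E\ge c\sqrt{s/T}$.*

*Proof.* See Appendix D. □

Part (c) shows that the last term of $\varepsilon(T)$ cannot be removed in general. These graphs have $D\le2s$, so at $T\asymp\sqrt{k/\ell}$ the lower bound is at least $c\ell^{-1/4}\sqrt D\,k^{1/4}/T$. If $n\asymp k$ and $s\asymp T^\vartheta$ with $0<\vartheta<1$, the other two terms are polynomially smaller.

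**Corollary 2.** *Let $T\ge2\Delta$, and let $T\ge n$ or $D\ge\sqrt k$. Suppose that at least one of the following holds:*
$$nD\le k^{3/2},\qquad T\le cD\sqrt k/\ell^{3/2},\qquad T\ge nD^2/k .$$
*Then*
$$\mathcal E=\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\frac k{nT}}+\frac DT\Big\}\Big).$$
*Moreover, for any $\beta,\sigma>0$, there is a ball $\mathcal X$ on which the minimax error under Assumptions 2 and 3 is $\tilde\Theta(\beta^2\mathcal E^2/\sigma)$.*

*Proof.* See Appendix E. □

## VI. Comparison on Two Networks

This section evaluates the bounds of Table I, ignoring logarithms. We report no simulations. The constants in DGS have not been optimized, so the gains below are asymptotic.

| Network and horizon | DS-ADMM, sliding | Minibatching, smoothing, ball acceleration | DGS | Lower bound |
|---|---|---|---|---|
| Ring, $n=k^{3/4}$, $T=k^{5/4}$ | $k^{-1/8}$ | $k^{-1/4}$ | $k^{-1/2}$ | $k^{-1/2}$ |
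| Square grid, $n=k$, $T=k$ | $1$ | $k^{-1/4}$ | $k^{-1/2}$ | $k^{-1/2}$ |

TABLE II: Error bounds for general convex functions.

### A. Ring Network

Here $D\asymp n$. For $n=k^{3/4}$, DGS reaches the centralized rate $\sqrt{k/(nT)}$ after $k^{5/4}$ rounds. The bounds for ball acceleration and accelerated smoothing need $k^{3/2}$ and $k^{7/4}$ rounds. The other earlier bounds never reach it.

### B. Grid Network

Here $D\asymp\sqrt n$. For $n=k$, DGS reaches the centralized rate after $k$ rounds. The same two competitors need $k^{5/4}$ and $k^{3/2}$ rounds.

## VII. Conclusion

We showed that nonsmooth zeroth-order optimization over a network can have full linear speedup together with a delay term $\tilde O(D/T)$, once $T\ge n$. DGS achieves this by using the rounds between global exchanges to sample the gradient of a much smoother objective. Its rate is minimax optimal up to logarithms in the range of Corollary 2.

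We have not determined the minimax rate outside that range. In particular, for very large networks and $T\gg k\Delta$, the ball acceleration bound can be smaller than ours. DGS also needs a fixed and known graph, and an extension to changing networks remains open.

## Appendix

We use the following standard facts.

**(F1)** [29] A locally Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$. If $\psi$ is $L$-Lipschitz, then $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2L^2/2}$.

**(F2)** [8] The function $\varphi_a$ is smooth, convex and $\beta$-Lipschitz. Its gradient is $(\beta/\rho)$-Lipschitz, and $\varphi_a\ge f_{[a]}$.

**(F3)** [30] Marginals of log-concave functions are log-concave.

**(F4)** [29] If $\nu\propto e^{-V}$ and $V$ is $\lambda$-strongly convex, the transport and log-Sobolev inequalities give the Wasserstein bound
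$$W_2(\mu,\nu)\le\lambda^{-1}\big(\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2\big)^{1/2}.$$

**(F5)** [31] If $v$ is uniform on the unit sphere of $\mathbb R^{k'}$ and $e$ is a unit vector, then $\mathbb P(|\langle v,e\rangle|>\theta)\le2e^{-k'\theta^2/2}$.

### A. Proof of Theorem 1

We begin with the variance. Gaussian integration by parts shows that (6) has conditional mean $\nabla\varphi_a(X_a)$. Its scalar coefficient $\psi(w)$ is odd and $\beta$-Lipschitz. Applying (F1) to $\psi$ and to $\psi^2$ gives $\mathbb E\psi^2\le\beta^2$ and $\mathbb E\psi^4\le5\beta^4$. By Cauchy–Schwarz, the second moment of (6) is at most $\beta^2\sqrt{5k(k+2)}\le4k\beta^2$, as in [3].

Given $X$, the queries are independent and $\|\mathbb E[g_B\mid X]\|\le m\beta$. Hence, by (2),
$$\mathbb E\|g_B-\mathbb Eg_B\|^2\le4mk\beta^2/\tau+m^2\beta^2\le5mk\beta^2/\tau .$$
For $m=1$, the estimator is unbiased, and (a) and (b) follow from (F2) and Lipschitz continuity. Assume from now on that $m\ge2$.

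**Part (a).** The integrand in (4), including the Gaussian density, is jointly log-concave in $(y,Z)$. So $\Phi_B$ is convex by (F3). Conditioning on the top vertex gives
$$e^{-\Phi_B(y)/\eta}=\int\chi(u)\,e^{-\|u-y\|^2/(2\rho^2)}\,du$$
for a function $\chi\ge0$ that does not depend on $y$. Thus $\eta\|y\|^2/(2\rho^2)-\Phi_B(y)$ is $\eta$ times a log-Laplace transform, and is convex. Therefore $\nabla^2\Phi_B\preceq(\eta/\rho^2)I_k$, which proves (a).

**Part (b).** Jensen's inequality gives
$$\Phi_B(y)\le\sum_a\mathbb E\varphi_a(y+S_a)\le f_B(y)+m\beta\rho\sqrt{k(J+2)}.$$
For any vectors $g_a$ of norm at most $\beta$,
$$\sum_v\Big\|\sum_{a\text{ at or below }v}g_a\Big\|^2\le\beta^2\sum_{j=0}^J\frac m{2^j}4^j\le2m^2\beta^2.\tag{11}$$
Take $g_a\in\partial f_{[a]}(y)$, so that $\varphi_a(y+S_a)\ge f_{[a]}(y)+\langle g_a,S_a\rangle$. The Gaussian moment generating function and (11) give $\Phi_B(y)\ge f_B(y)-m^2\beta^2\rho^2/\eta$. Since $m\le\sqrt k$ and $\eta\ge\beta\rho$, this proves (b).

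It remains to bound the bias in (c).

**Accuracy of a leaf update.** Under $\pi_y$, the conditional law of leaf $a$, given that its parent has value $p$, is
$$\nu_p(dx)\propto e^{-\varphi_a(x)/\eta}\,\mathcal N(p,\rho^2I_k)(dx).$$
Inactive leaves and internal vertices are drawn from their exact conditional laws. We show that an active leaf is drawn within total variation $Ce^{-cQ}$ of $\nu_p$.

Let $x$ be the random proposal. Both arguments in (7) have law $\mathcal N(p,2\rho^2I_k)$. Given $\xi_i$, the variable $Y$ is therefore centered, and it is a $(2/\sqrt Q)$-Lipschitz function of $(w,w',w'')$. By (F1),
$$\mathbb Ee^{tY}\le e^{2t^2/Q},\qquad \mathbb P(|Y|>1)\le2e^{-Q/8},\qquad \|Y-\bar Y\|_{L^2}\le Ce^{-Q/32}.$$
The last bound uses $|Y-\bar Y|\le|Y|\mathbf 1\{|Y|>1\}$ and Cauchy–Schwarz.

Put $b(x)=\mathbb E[Y\mid x]$ and $\bar b(x)=\mathbb E[\bar Y\mid x]$. Since $b=\text{const}-\varphi_a/\eta$, the law $\nu_p$ is the proposal law reweighted by $e^b$. The probability of accepting $x$ is
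$$\mathbb E\big[((1+\bar b(x))/2)^M\big]=e^{\bar b(x)-1}\ge e^{-2}.$$
Without the query limit, the output is therefore the proposal law reweighted by $e^{\bar b}$. Because $\mathbb Ee^b\ge1$, the two laws differ in total variation by at most
$$\mathbb E|e^b-e^{\bar b}|\le\|Y-\bar Y\|_{L^2}\big(\|e^Y\|_{L^2}+e\big)\le Ce^{-Q/32}.$$

The query limit matters only if the first $Q/4$ proposals all fail or together need more than $Q$ queries. This has probability at most
$$(1-e^{-2})^{Q/4}+\mathbb P(\mathrm{Poisson}(Q/2)>Q)\le2e^{-cQ}.$$
A cycle has at most $mQ\Lambda$ leaf updates. So the sampler can be coupled to the exact Gibbs chain with failure probability at most $CmQ\Lambda e^{-cQ}$.

**Mixing of the exact chain.** Let $X$ be the exact chain started with all values equal to $y$, and let $X'$ be a copy started from $\pi_y$. Vertices of one level are conditionally independent given the other levels, so $X'$ keeps the law $\pi_y$.

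In the coordinates $Z$, the law $\pi_y$ is a reweighted standard Gaussian. By (11), the gradient of the log-weight has squared norm at most $2m^2/Q\le k$. By (F4), this law is within $W_2$ distance $\sqrt k$ of the standard Gaussian. The map $Z\mapsto S_v$ has norm at most $\rho\sqrt{J+1}$. Hence initially
$$\|X_v-X'_v\|_{L^2}\le e_0:=2\rho\sqrt{k(J+1)}.$$

Couple the internal updates by using the same Gaussian noise. For leaves, $\nu_{p'}$ is $\rho^{-2}$-strongly log-concave and $\nabla\log(d\nu_p/d\nu_{p'})=(p-p')/\rho^2$. So (F4) gives $W_2(\nu_p,\nu_{p'})\le\|p-p'\|$, and we use an optimal coupling. Thus the $L^2$ error of an updated vertex is at most the average error of its neighbors.

Define $h_j=\sum_{i=j}^J(i+1)2^i$ and $h_{J+1}=0$. Direct calculation gives
$$h_1=h_0-1,\qquad \tfrac13h_{j+1}+\tfrac23h_{j-1}=h_j-\tfrac13 2^j\quad(1\le j\le J),\tag{12}$$
and $h_J\le h_j\le2h_J=\Lambda/12$ for $0\le j\le J$.

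We claim that a level-$j$ value produced at tick $t$ has error at most $e_0(h_j/h_J)e^{-t/\Lambda}$. Regard the initial values as produced at tick $-2^j$, so that the claim holds for them. The fixed parent $y$ has error zero.

When level $j$ is updated at tick $t$, its neighbors' values were produced no earlier than tick $t-2^{j+2}$. By induction and (12), the new error is at most
$$\frac{e_0}{h_J}e^{-t/\Lambda}e^{2^{j+2}/\Lambda}\Big(h_j-\frac{2^j}3\Big)\le\frac{e_0h_j}{h_J}e^{-t/\Lambda}\exp\Big(\frac{2^{j+2}}\Lambda-\frac{2^j}{3h_j}\Big).$$
The last exponent is nonpositive because $h_j\le\Lambda/12$. This proves the claim, and the final leaf errors are at most $2e_0e^{1-Q}$.

Combining (5), (F2) and the two couplings gives
$$\|\mathbb Eg_B-\nabla\Phi_B(y)\|\le m\Big(\frac\beta\rho\,2e_0e^{1-Q}+C\beta mQ\Lambda e^{-cQ}\Big)\le Cm\beta k^2Qe^{-cQ}.$$
For large enough $C_0$, this is at most $m\beta/T^2$. □

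### B. Proof of Theorem 2

**Lemma 1.** *Let $1\le T'\le T$, and let $x_0\in\mathcal X$ be a possibly random point with $\mathbb E\|x_0-x^*\|^2\le r^2$. Put $R'=\max_{x\in\mathcal X}\|x-x^*\|$. Then Algorithm 2 satisfies*
$$\mathbb E[f(\bar x)-f(x^*)]\le C_1\beta r\,\varepsilon(T')+3\beta R'/T^2$$
*for an absolute constant $C_1$.*

*Proof.* If $T'<8D$, the error is at most $\beta r\le8\beta rD/T'$. So assume $T'\ge8D$, which gives $N>T'/(16D)$.

*Class sizes.* The walk crosses each tree edge twice, so the distances of all slots from $o$ sum to at most $2nD$. Within a block these distances differ by at most $m\le D$. Hence $\sum_Bmd_B\le5nD$. A block of class $q\ge1$ has $2^q<2d_B/D$. Summing over the classes before merging, we obtain
$$\sum_qn_q2^q\le13n,\qquad\text{and hence}\qquad \sum_q\sqrt{n_q}\le C\sqrt n,\qquad n_\infty\le13n/N.\tag{13}$$

For a near class, let $\Phi_q$ be the sum of its functions $\Phi_B$. By Theorem 1, $\Phi_q$ is convex with $L_q$-Lipschitz gradient. Given $y_{q,s}$, the estimate $G_{q,s}$ has bias at most $n_q\beta/T^2$ and variance at most
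$$V_q=10n_qk\beta^2/(b_qD).$$

*The proximal steps.* Strong convexity of the objective in (10) gives
$$\sum_q\langle G_{q,s_q},z_t-x^*\rangle\le\sum_q\frac{\gamma_q}{2\alpha_{q,s_q}}\Big(\|u_{q,s_q-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-u_{q,s_q-1}\|^2\Big).$$
Multiply by $t$, sum over $t$, and apply Jensen's inequality to the negative terms within each stage. The distances to $x^*$ then telescope separately for each class. Write $\delta_{q,s}=u_{q,s}-u_{q,s-1}$ and note that $u_{\infty,1}=\bar x$. We get
$$\begin{aligned}\sum_{q\text{ near}}\sum_s\alpha_{q,s}\langle G_{q,s},u_{q,s}-x^*\rangle\le{}&\sum_{q\text{ near}}\frac{\gamma_q}2\Big(\|x_0-x^*\|^2-\sum_s\|\delta_{q,s}\|^2\Big)\\&+\frac{\gamma_\infty}2\big(\|x_0-x^*\|^2-\|\bar x-x^*\|^2\big).\end{aligned}\tag{14}$$

*One near class.* Fix a near class and drop the index $q$. Put $A_s=\sum_{j\le s}\alpha_j$ and $\bar x_s=A_s^{-1}\sum_{j\le s}\alpha_ju_j$. At the last stage these equal $A$ and $\bar x$.

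Apply smoothness between $y_s$ and $\bar x_s$. Then use $A_s\bar x_s=A_{s-1}\bar x_{s-1}+\alpha_su_s$ and convexity at $\bar x_{s-1}$ and $x^*$. This gives
$$A_s\Phi(\bar x_s)\le A_{s-1}\Phi(\bar x_{s-1})+\alpha_s\Phi(x^*)+\alpha_s\langle\nabla\Phi(y_s),u_s-x^*\rangle+\frac{LA_s}2\|\bar x_s-y_s\|^2,\tag{15}$$
where $A_0=0$. By (9),
$$A_s(\bar x_s-y_s)=(\alpha_{s-1}+\alpha_s)\delta_{s-1}+\alpha_s\delta_s,\qquad \delta_0=0 .$$
Also $\alpha_{s-1}\le\alpha_s\le sb^2$ and $A_s\ge s^2b^2/2$. Therefore
$$\sum_s\frac{LA_s}2\|\bar x_s-y_s\|^2\le Lb^2\sum_s\big(2\|\delta_{s-1}\|+\|\delta_s\|\big)^2\le9Lb^2\sum_s\|\delta_s\|^2\le\frac\gamma4\sum_s\|\delta_s\|^2 .$$

Let $\zeta_s=\mathbb E[G_s\mid y_s]-G_s$. The fresh randomness of request $s$ affects no iterate before stage $s$, so $\mathbb E\langle\zeta_s,u_{s-1}-x^*\rangle=0$. Hence
$$\alpha_s\mathbb E\langle\zeta_s,u_s-x^*\rangle=\alpha_s\mathbb E\langle\zeta_s,\delta_s\rangle\le\frac{\alpha_s^2V}\gamma+\frac\gamma4\mathbb E\|\delta_s\|^2 .$$
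Sum (15) over $s$ and use $\sum_s\alpha_s^2\le N^3b$. We obtain
$$A\,\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le\mathbb E\sum_s\Big[\alpha_s\langle G_s,u_s-x^*\rangle+\frac\gamma2\|\delta_s\|^2\Big]+\frac{N^3bV}\gamma+\frac{An_q\beta R'}{T^2}.\tag{16}$$

*Summing the classes.* The functions of class $\infty$ contribute to $An[f(\bar x)-f(x^*)]$ at most
$$An_\infty\beta\|\bar x-x^*\|\le\frac{\gamma_\infty}2\big(r^2+\|\bar x-x^*\|^2\big).$$
Add this to the inequalities (16), and apply (14) and Theorem 1(b). The terms in $\|\delta_{q,s}\|^2$ and $\|\bar x-x^*\|^2$ cancel, leaving
$$n\,\mathbb E[f(\bar x)-f(x^*)]\le\sum_{q\text{ near}}\Big[\frac{\gamma_qr^2}{2A}+\frac{N^3b_qV_q}{A\gamma_q}+2n_q\beta\rho_q\sqrt{k(J+2)}\Big]+n_\infty\beta r+\frac{3n\beta R'}{T^2}.$$

Put $\kappa=(Qk(J+2)/m^2)^{1/4}\ge1$. By (8), the bracket is at most
$$C\beta r\Big(\frac{\kappa\,n_q2^q}N+\sqrt{\frac{n_qk}{ND}}\Big).$$
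Using (13), we conclude that
$$\mathbb E[f(\bar x)-f(x^*)]\le C\beta r\Big(\frac{\kappa D}{T'}+\sqrt{\frac k{nT'}}\Big)+\frac{3\beta R'}{T^2}.$$
Finally, $Q(J+2)\le C\ell^2$ and (3) give $\kappa\le C(\ell^2k^{1/4}D^{-1/2}+\ell^{5/4})$. This proves the lemma. □

For convex functions, apply Lemma 1 with $r=R$ and $T'=\lfloor T/2\rfloor$. The remaining rounds suffice for the broadcast.

Under Assumption 3, every $x\in\mathcal X$ satisfies
$$\frac\sigma2\|x-x^*\|^2\le f(x)-f(x^*)\le\beta\|x-x^*\|.$$
Thus $R'\le2\beta/\sigma$ and $f(x_0)-f(x^*)\le2\beta^2/\sigma$. Write $\varepsilon_s=\varepsilon(2^s)$, so that $\varepsilon_0\ge1$ and $\varepsilon_{s-1}\le2\varepsilon_s$. Let $S=\max\{0,\lfloor\log_2(T/4)\rfloor\}$. For $s=1,\dots,S$, run
$$x_s=\mathrm{DGS}(x_{s-1},r_s,2^s),\qquad r_s=C_2\beta\varepsilon_{s-1}/\sigma,\qquad C_2=4C_1+4 .$$

We claim that $\mathbb E[f(x_s)-f(x^*)]\le C_2^2\beta^2\varepsilon_s^2/(2\sigma)$. This holds for $s=0$. If it holds for $s-1$, then $\mathbb E\|x_{s-1}-x^*\|^2\le r_s^2$. Since $\varepsilon_s\ge1/T$, Lemma 1 bounds the next error by $(2C_1C_2+6)\beta^2\varepsilon_s^2/\sigma$, and $2C_1C_2+6\le C_2^2/2$.

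The runs take at most $T/2$ rounds in total, and $\varepsilon_S\le8\varepsilon(T)$. Broadcasting $x_S$ completes the proof. □

### C. Proof of Corollary 1

If $D\ge\sqrt k$, then $\sqrt D\,k^{1/4}\le D$. If $T\ge n$, then $\sqrt k/T\le\sqrt{k/(nT)}$, and so
$$\frac{\ell^2\sqrt D\,k^{1/4}}T\le\frac{\ell^4D}{2T}+\frac{\sqrt k}{2T}\le\frac{\ell^4D}{2T}+\frac12\sqrt{\frac k{nT}}.$$
Substitute either bound into Theorem 2. □

### D. Proof of Theorem 3

In each part, we bound the error of the output $\hat x$ of one fixed node on a random instance.

**Part (a).** We follow the testing argument of [2], and add a truncation so that every realization is Lipschitz. Draw $v$ uniformly from $\{\pm1\}^k$. Give every node the loss $\langle\delta v+\zeta,x\rangle$, where
$$\zeta\sim\mathcal N(0,\varsigma^2I_k),\qquad \varsigma=\frac c{\sqrt{k+\ell}},\qquad \delta=\frac\varsigma4\min\Big\{1,\sqrt{\frac k{nT}}\Big\}.$$

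A query reveals at most the projection of $\delta v+\zeta$ onto a subspace of dimension two chosen beforehand. Let $P_v$ be the law of the transcript, and let $v^{(i)}$ be $v$ with coordinate $i$ flipped. The chain rule gives
$$\sum_i\mathrm{KL}(P_v\|P_{v^{(i)}})\le4nT\delta^2/\varsigma^2\le k/4 .$$
By Pinsker's inequality, the expected fraction of coordinates with $v_i\hat x_i\ge0$ is at least $1/4$. The optimality gap is
$$\delta\big(\langle v,\hat x\rangle+\sqrt k\big)\ge\frac{\delta\sqrt k}2\big\|\hat x+v/\sqrt k\big\|^2,$$
so its expectation is at least $\delta\sqrt k/8$.

Now replace $\zeta$ by zero whenever $\|\zeta\|>1/2$. This preserves $f$ and makes all losses 1-Lipschitz. For small $c$, (F1) shows that some sample changes with probability at most $1/32$. The gap never exceeds $2\delta\sqrt k$, so its expectation remains at least $\delta\sqrt k/16$.

**A common construction.** Parts (b) and (c) use a variant of the wall function of [24]. Given a phase length $s\le T$, put
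$$N=\lceil T/s\rceil+1\le3T/s,\qquad a=N^{-1/2}.$$
Divide the rounds into $N-1$ phases of length at most $s$. Let $v_1,\dots,v_N$ be uniformly random orthonormal vectors. The hypotheses will ensure that $N\le k/2$. Write $x_i=\langle v_i,x\rangle$ and $x^\circ=a\sum_iv_i$, which is a unit vector. Let $\Pi_q$ project onto the orthogonal complement of $v_1,\dots,v_q$.

For a parameter $\theta>0$, define
$$W_q(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,v_i\rangle|\le\theta\text{ for all }i\le q\},\qquad W=W_N .$$
These functions are convex and 1-Lipschitz. They satisfy $W_q(x)\ge\|\Pi_qx\|$ and $W(x^\circ)\le\theta\sqrt N$.

Call $x$ *$q$-good* if $|x_i|\le\theta\|\Pi_qx\|$ for all $i>q$. Then
$$x\text{ is }q\text{-good}\quad\Longrightarrow\quad W(x)=W_q(x).\tag{17}$$
Indeed, a maximizer $u$ for $W_q(x)$ can be chosen with $\Pi_qu$ a multiple of $\Pi_qx$, and this $u$ satisfies the remaining constraints.

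If $x$ is conditionally independent of $v_{q+1},\dots,v_N$ given $v_1,\dots,v_q$, then (F5) gives
$$\mathbb P(x\text{ is not }q\text{-good})\le2Ne^{-k\theta^2/4}.\tag{18}$$

**Part (b).** Define
$$\Psi=\max_{S_0,S_1}\frac{\min\{|S_0|,|S_1|\}}n\,d(S_0,S_1),$$
where the maximum is over nonempty sets of nodes. A balanced partition shows that $\Psi\ge1/3$. We first prove that
$$D\le C\Psi\log(2n),\tag{19}$$
using region growing [25].

Put $r=\lceil6\Psi\rceil$. Pick a remaining node, and take the least $j\ge0$ for which the ball of radius $(j+1)r$ around it has at most twice as many remaining nodes as the ball of radius $jr$. Then $j\le\log_2n$. Call the remaining nodes of the smaller ball a *core*, delete the larger ball, and repeat until no node remains.

The cores contain at least $n/2$ nodes and lie more than $r$ apart. If each had fewer than $n/6$ nodes, they could be grouped into two sets of at least $n/6$ nodes each, contradicting the definition of $\Psi$. So some ball of radius at most $r\log_2n$ contains at least $n/6$ nodes. By the definition of $\Psi$, at most $6n\Psi/t$ nodes lie at distance $t$ or more from this ball. Summing over $t=1,\dots,n$ proves (19).

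Choose sets attaining $\Psi$, with $|S_0|=|S_1|=pn$, and let $s=d(S_0,S_1)$. Then $\Psi=ps$ and $\Psi\le s\le T$. Take $\theta=C\sqrt{\ell/k}$. By (19) and the hypothesis on $T$, we have $N\theta\le1/3$.

We split a chain between the two sets, as in [4], [26], and make each link insensitive near zero, as in [27]. Put $x_0=a$ and $t_0=\theta\sqrt N$. For $b\in\{0,1\}$, define
$$h_b(x)=\min\Big\{t:\ W(x)\le t,\ \sum_{\substack{1\le i\le N\\ i\equiv b\ (\mathrm{mod}\ 2)}}(x_{i-1}-x_i-2\theta t)_+\le\sqrt N\,(t-t_0)\Big\}.$$
The constraints are jointly convex in $(x,t)$, so $h_b$ is convex. Links of equal parity use disjoint coordinates. Hence moving $x$ by a distance $e$ and raising $t$ by $e$ preserves feasibility, so $h_b$ is 1-Lipschitz. Also $h_b\ge t_0$, with equality at $x^\circ$. Give $h_b$ to the nodes of $S_b$, and the zero function to all other nodes.

Let $h_b^q$ be defined in the same way, but with $W_q$ and only the links $i\le q$. If $q\equiv b\pmod 2$ and $x$ is $q$-good, then $h_b(x)=h_b^q(x)$. This follows from (17), because $W_q(x)\le t$ forces $|x_i|\le\theta t$ for $i>q$, and so all links $i\ge q+2$ vanish.

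Consider an idealized run. In phase $j$, the set $S_b$ receives answers from $h_b^q$, where $q\in\{j-1,j\}$ has the parity of $b$. No answer at one set can influence a query at the other set in the same phase. So the queries of $S_b$ depend only on $v_1,\dots,v_q$ and the algorithm's random seed. Likewise, $\hat x$ depends only on $v_1,\dots,v_{N-1}$ and the seed.

By (18) and a union bound, with probability at least $1/2$, each of these queries is $q$-good for its own $q$ and $\hat x$ is $(N-1)$-good. On this event, the real and idealized runs coincide.

On the same event, let $t=\max_bh_b(\hat x)$. This $t$ is feasible for both values of $b$, and $\hat x_N\le\theta t$. Summing all links gives
$$a-\theta t\le\sum_{i=1}^N(\hat x_{i-1}-\hat x_i)\le2N\theta t+2\sqrt N(t-t_0).$$
Since $N\theta\le1/3$, we have $3N\theta t_0\le a/3$ and $3N\theta\le\sqrt N$. It follows that $a\le a/3+3\sqrt N(t-t_0)$. Therefore
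$$f(\hat x)-f(x^\circ)\ge p(t-t_0)\ge\frac{2p}{9N}\ge\frac{c\Psi}T .$$
Together with (19), this proves (b).

**Part (c).** Use phases of length $s$, and take $\theta=Cs\sqrt{\ell/k}$ and $\delta=8\theta a$. The hypothesis on $T$ ensures that $N\theta\le1/32$. Combining the wall with Nemirovski's function [28], define
$$H(x)=\max\Big\{2\|x\|-3,\ \ W(x)-2a,\ \ \max_{1\le i\le N}(-x_i-i\delta)\Big\}.$$
Then $H(x^\circ)\le-a$.

Give the outer $s$ nodes of each path the loss $H(x)+\xi_0+\langle\xi,x\rangle$, where $(\xi_0,\xi)$ is uniform on $[-1,1]\times\mathbb B$ and $\mathbb B$ is the unit ball. These nodes form at least a third of the network. Give the other nodes the zero function. The losses are 3-Lipschitz, and dividing them by 3 changes only the constant.

Let $H_j^-$ be defined like $H$, but with $W_{j-1}$ and only the indices $i<j$. Put $H_j=\max\{H_j^-,-x_j-j\delta\}$. If $x$ is $(j-1)$-good, then
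$$H(x)=H_j(x)\ge-(j+\tfrac12)\delta.\tag{20}$$
To see this, use (17) and distinguish two cases.

- If $\|\Pi_{j-1}x\|\ge4a$, the wall term is at least $\|\Pi_{j-1}x\|/2$. It dominates all terms with $i\ge j$.
- Otherwise $|x_i|\le\delta/2$ for all $i\ge j$, and term $j$ dominates all later terms.

Consider the idealized run that uses $H_j$ in phase $j$. We bound how much one path can learn during that phase.

The difference $e=H_j-H_j^-$ is 3-Lipschitz and vanishes for $\|x\|\ge3$. It lies in $[0,2]$, because $-x_j\le W_{j-1}(x)\le H_j^-(x)+2a$. For a query pair $x,x'$, let $u$ be a unit vector along $x-x'$, or a fixed unit vector if $x=x'$. At these two points, $e$ agrees with an affine function $e_0+e_1\langle u,\cdot\rangle$ with $|e_1|\le3$ and $|e_0|\le11$. Both answers are therefore determined by the query, by $v_1,\dots,v_{j-1}$, and by the vector
$$\xi'=(\xi_0+e_0,\ \xi+e_1u).$$

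Let $\omega_k$ be the volume of $\mathbb B$. An inscribed double cone shows that $\omega_k\ge2\omega_{k-1}/k$. Given the past and all the $v_i$, the law of $\xi'$ is thus at most
$$12\,(1+6\omega_{k-1}/\omega_k)\le48k$$
times the uniform law on $[-12,12]\times(\mathbb B+[-3,3]u)$. This reference law depends only on the query.

Condition on the seed, on $v_1,\dots,v_{j-1}$ and on all earlier phases. Outer nodes of different paths are more than $s$ hops apart. So the queries of one path in phase $j$ are determined by that path's own vectors $\xi'$, of which there are at most $s^2$. If these vectors were drawn from the reference laws, the queries would be independent of $v_j,\dots,v_N$. By (18), each query point in the idealized run therefore fails to be $(j-1)$-good with probability at most
$$(48k)^{s^2}\cdot2Ne^{-k\theta^2/4}.$$

The idealized output depends on the $v_i$ only through $v_1,\dots,v_{N-1}$, so (18) applies to it directly. By the choice of $\theta$ and a union bound, with probability at least $1/2$ the real and idealized runs coincide and $\hat x$ is $(N-1)$-good. Then (20) gives $H(\hat x)\ge-2N\delta\ge-a/2$. The expected gap is thus at least $ca\ge c\sqrt{s/T}$. □

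### E. Proof of Corollary 2

The upper bound follows from Corollary 1, and from $\mathcal E\le1$, which holds by outputting the origin. For the lower bound, we distinguish three cases.

- If $T\le cD\sqrt k/\ell^{3/2}$, combine parts (a) and (b) of Theorem 3.
- If $T\ge nD^2/k$, then $D/T\le\sqrt{k/(nT)}$, and part (a) suffices.
- Otherwise $nD\le k^{3/2}$ and $T>cD\sqrt k/\ell^{3/2}$. The squared ratio of $D/T$ to $\sqrt{k/(nT)}$ is then $nD^2/(kT)\le C\ell^{3/2}$, and part (a) again suffices.

For strongly convex functions, take the ball of radius $R_0=\beta\mathcal E/(2\sigma)$. By scaling, the minimax error for convex $(\beta/2)$-Lipschitz losses on this ball is $\beta R_0\mathcal E/2=\sigma R_0^2$.

Add to every loss the known function that equals $\sigma\|x\|^2/2$ on the ball and $\sigma R_0\|x\|-\sigma R_0^2/2$ outside it. Its Lipschitz constant is $\sigma R_0\le\beta/2$, so Assumptions 2 and 3 hold. Every optimality gap changes by at most $\sigma R_0^2/2$. The minimax error is therefore at least $\sigma R_0^2/2=\beta^2\mathcal E^2/(8\sigma)$. Corollary 1 and the trivial bound $2\beta^2/\sigma$ give the matching upper bound. □

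## References

[1] An ADMM-based algorithm for zeroth-order stochastic optimization over distributed processing networks. Manuscript.

[2] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

[3] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(52), 2017.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

[5] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13, 2012.

[6] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *arXiv:1701.03961*, 2017.

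[7] A. Beznosikov, E. Gorbunov, and A. Gasnikov. Derivative-free method for composite optimization with applications to decentralized distributed optimization. *arXiv:1911.10645*, 2019.

[8] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012.

[9] A. Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. *arXiv:2201.12289*, 2022.

[10] A. Lobanov et al. Non-smooth setting of stochastic decentralized convex optimization problem over time-varying graphs. *arXiv:2307.00392*, 2023.

[11] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *arXiv:2301.00457*, 2023.

[12] V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. *arXiv:2609.35946*, 2026.

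[13] N. Kluger, A. Attia, and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. *arXiv:2606.04757*, 2026.

[14] J. Chen and A. Rogozin. A parameter-free zeroth-order algorithm for decentralized stochastic convex optimization. *arXiv:2603.15219*, 2026.

[15] P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. In *ICLR*, 2017.

[16] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In *COLT*, 2022.

[17] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 15(4), 2005.

[18] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

[19] B. Yuan, J. Fan, J. Liang, A. Wibisono, and Y. Chen. On a class of Gibbs sampling over networks. In *COLT*, 2023.

[20] J. Goodman and A. D. Sokal. Multigrid Monte Carlo method. Conceptual foundations. *Physical Review D*, 40(6), 1989.

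[21] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[22] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. *arXiv:2506.15387*, 2025.

[23] E. Hazan and S. Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. In *COLT*, 2011.

[24] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[25] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[26] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

[27] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

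[28] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

[29] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[30] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[31] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.
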